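\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\reals}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A short Lyapunov proof of convergence for switching between
convex steepest descent dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Goebel and Sanfelice on switching between the steepest descents
for finitely many constrained, possibly nonsmooth, convex functions is
revisited. It states that if the functions share a minimizer and each is used
for an infinite total time, then every complete solution converges to a shared
minimizer. A short and elementary proof is given. It rests on one differential
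inequality for the function $(x-a)\cdot(x-z)$, where $a$ is a shared minimizer
and $z$ is a cluster point of the solution. Neither the theory of maximal
monotone mappings nor any bound on velocities is needed. An extension to
time-varying, possibly unbounded, weights follows from the same argument.
\end{abstract}

\section{Introduction}

This note gives a short proof of the main result of Goebel and Sanfelice
\cite[Theorem 2.4]{GS}, on convergence to common minimizers under switching
between steepest descent dynamics. That result contains several theorems on
consensus over undirected graphs; see \cite{GS} for its relation to, for
example, \cite{OFM}, \cite{SJH}, \cite{SPJ}. It is proved here in full: the
functions may be nonsmooth, the constraints may change with the mode, and no
dwell time is assumed.

For one convex function, convergence is classical; see \cite{Bruck} and the
survey \cite{PS}. The difficulty brought by switching is that a cluster point
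of a solution might minimize only some of the functions, and the remaining
modes might repeatedly drive the solution away from it. In \cite{GS}, this is
excluded by an auxiliary convergence theorem, proved by contradiction. A
cluster point is selected for each mode, infinitely many crossings of an
annulus around one of these points are constructed, and the time that the
remaining modes are active during a crossing is bounded from below. For that
bound, \cite{GS} invokes uniform continuity of bounded solutions. This in turn
comes from local boundedness of subdifferentials and from the theorem that
maximal monotone dynamics select the velocity of minimum norm \cite{Brezis}.

The proof below replaces all of these steps by differentiating one quadratic
function. The resulting inequality shows both that an arbitrary cluster point
is the limit of the solution and that it minimizes each function. Beyond the
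definitions and basic real analysis, the only fact used is that a convex
function from $\reals^n$ to $\reals$ is continuous
\cite[Corollary 10.1.1]{Rock}.

Two ideas are taken from earlier work. The first, that the distance to a
minimizer does not increase, is standard \cite{Bruck}, \cite{PS} and is also
the starting point of \cite{GS}. The second is that motion away from a cluster
point must be paid for by a decrease of that distance. It underlies the annulus
argument of \cite{GS} and, in discrete time, the convergence theorems for
block-iterative projections \cite{AC} and for paracontractions \cite{EKN}; see
also the generalization of \cite{AC} in \cite{CRZ}. The contribution here is
to express the second idea through an explicit Lyapunov function, whose
decrease is checked by comparing function values only. Such a proof of the
theorem does not seem to have appeared before.

\section{Main result}

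The object of study, in the notation of \cite{GS}, is the switching system
\begin{equation}
\label{ss}
\dot x\in -M_q(x).
\end{equation}

\begin{assumption}
\label{data}
The set of modes is $Q=\{1,2,\dots,p\}$. For each $q\in Q$, the function
$f_q:\reals^n\to\reals$ is convex, the set $C_q\subset\reals^n$ is nonempty,
closed, and convex, and
$$
M_q(x)=\partial f_q(x)+N_{C_q}(x).
$$
\end{assumption}

The subdifferential $\partial f_q$ and the normal cone $N_{C_q}$ are recalled
in Section~\ref{background}. Any Lebesgue measurable $\sigma:[0,\infty)\to Q$
is admitted as a \emph{switching signal}; this includes the piecewise constant
signals of \cite{GS}. For a given $\sigma$, a \emph{complete solution} to
\eqref{ss} is a locally absolutely continuous $\phi:[0,\infty)\to\reals^n$
with $\dot\phi(t)\in-M_{\sigma(t)}(\phi(t))$ for almost all $t\geq0$.

\begin{assumption}
\label{common}
The sets $A_q:=\argmin_{x\in C_q}f_q(x)$, $q\in Q$, have a nonempty
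intersection $A$.
\end{assumption}

\begin{assumption}
\label{signal}
For each $q\in Q$, the set $T_q(\sigma):=\{t\geq0\,|\,\sigma(t)=q\}$ has
infinite Lebesgue measure.
\end{assumption}

\begin{theorem}[{\cite[Theorem 2.4]{GS}}]
\label{main}
If Assumptions \ref{data}, \ref{common}, and \ref{signal} hold and $\phi$ is a
complete solution to \eqref{ss}, then $\phi(t)$ converges to a point of $A$ as
$t\to\infty$.
\end{theorem}

The link to consensus is illustrated by the following case, from
\cite[Example 2.7]{GS}.

\begin{example}
\label{consensus}
Let $x=(x_1,\dots,x_k)$ list the states $x_i\in\reals^m$ of $k$ agents, so that
$n=km$. Given weights $a_{ij}(q)=a_{ji}(q)\geq0$, take $C_q=\reals^n$ and
$f_q(x)=\frac14\sum_{i,j}a_{ij}(q)\|x_i-x_j\|^2$. Then \eqref{ss} reads
$$
\dot x_i=\sum_{j=1}^k a_{ij}(q)(x_j-x_i),\qquad i=1,\dots,k.
$$
If the pairs $\{i,j\}$ with $a_{ij}(q)>0$ for some $q$ form a connected graph
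on the agents, then $A=\{x\,|\,x_1=\dots=x_k\}$. Under Assumption~\ref{signal},
all agents then converge to the same point.
\end{example}

\section{Proof of the main result}

\subsection{Convex analysis background}
\label{background}

By definition, $g\in\partial f_q(x)$ if $g\cdot(y-x)\leq f_q(y)-f_q(x)$ for all
$y\in\reals^n$, and $\nu\in N_{C_q}(x)$ if $x\in C_q$ and
$\nu\cdot(y-x)\leq0$ for all $y\in C_q$. Under Assumptions \ref{data} and
\ref{common}, define $W_q:\reals^n\to[0,\infty]$, as in \cite{GS}, by
$$
W_q(x):=
\begin{cases}
f_q(x)-\min_{C_q}f_q & \text{if } x\in C_q,\\
\infty & \text{if } x\notin C_q.
\end{cases}
$$
Thus $W_q(x)=0$ if and only if $x\in A_q$.

\begin{lemma}
\label{facts}
Under Assumptions \ref{data} and \ref{common}, the following hold.
\begin{itemize}
\item[(a)] If $v\in-M_q(x)$, then $x\in C_q$ and
$v\cdot(x-y)\leq W_q(y)-W_q(x)$ for all $y\in\reals^n$.
\item[(b)] For each $z\in\reals^n$ there is $r>0$ such that
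$W_q(x)\geq\frac23W_q(z)$ for all $q\in Q$ and all $x\in C_q$ with
$\|x-z\|\leq r$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $N_{C_q}(x)$ is nonempty, $x\in C_q$. For $y\in C_q$, add the two
defining inequalities above. For $y\notin C_q$, the right-hand side is
$\infty$.

(b) As $Q$ is finite, it is enough to find $r$ for one $q$. If $W_q(z)=0$, any
$r$ works. If $0<W_q(z)<\infty$, use continuity of $f_q$ at $z$. If
$W_q(z)=\infty$, take $r$ so small that the ball misses the closed set $C_q$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\label{proof section}

Fix $a\in A$. By Lemma~\ref{facts}(a) with $y=a$, one has
$\dot\phi(t)\cdot(\phi(t)-a)\leq0$ for almost all $t$, so $\|\phi(t)-a\|$ is
nonincreasing. Hence $\phi(t)$ has a cluster point $z$ as $t\to\infty$, and
$\|\phi(t)-a\|\geq\|z-a\|$ for all $t$. The function
$$
V(x):=(x-a)\cdot(x-z)
=\tfrac12\|x-z\|^2+\tfrac12\left(\|x-a\|^2-\|z-a\|^2\right),
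$$
which vanishes at $z$, therefore satisfies
\begin{equation}
\label{bound}
V(\phi(t))\geq\tfrac12\|\phi(t)-z\|^2\quad\text{for all }t\geq0,
\qquad
\liminf_{t\to\infty}V(\phi(t))=0.
\end{equation}
Take $r$ from Lemma~\ref{facts}(b) for this $z$. If $V(\phi(t))\leq r^2/2$,
then $\|\phi(t)-z\|\leq r$. For almost all such $t$, Lemma~\ref{facts}(a) with
$y=z$ and with $y=a$, followed by Lemma~\ref{facts}(b), gives
\begin{equation}
\label{key}
\begin{aligned}
\frac{d}{dt}V(\phi(t))
&=\dot\phi(t)\cdot(\phi(t)-z)+\dot\phi(t)\cdot(\phi(t)-a)\\
&\leq W_{\sigma(t)}(z)-2W_{\sigma(t)}(\phi(t))
\;\leq\;-\tfrac13W_{\sigma(t)}(z)\;\leq\;0.
\end{aligned}
\end{equation}

By \eqref{bound}, there is $\tau$ with $V(\phi(\tau))<r^2/2$. After $\tau$,
$V(\phi(t))$ never reaches $r^2/2$, because by \eqref{key} it would be
nonincreasing up to the first time it did. So \eqref{key} holds for almost all
$t\geq\tau$. Then $V(\phi(t))$ is nonincreasing on $[\tau,\infty)$, and
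\eqref{bound} yields $V(\phi(t))\to0$ and $\phi(t)\to z$. Finally, integrating
\eqref{key} gives
$$
\int_\tau^\infty W_{\sigma(t)}(z)\,dt\leq3V(\phi(\tau))<\infty.
$$
For each $q\in Q$, by Assumption~\ref{signal}, the nonnegative integrand equals
$W_q(z)$ on a set of infinite measure. Hence $W_q(z)=0$ for all $q\in Q$, that
is, $z\in A$. \qed

\section{Extensions}

\subsection{Arbitrary switching signals}

Assumption~\ref{signal} entered only in the last two sentences of the proof,
and there one mode at a time. The same proof thus establishes
\cite[Corollary 4.1]{GS}:

\begin{corollary}
Let Assumptions \ref{data} and \ref{common} hold and let $\sigma$ be any
switching signal. Then each complete solution to \eqref{ss} converges, and its
limit lies in $A_q$ for every $q$ such that $T_q(\sigma)$ has infinite measure.
\end{corollary}

\subsection{Time-varying weights}

Since no bound on $\dot\phi$ was used, several modes may act simultaneously and
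at unbounded rates. Given locally integrable $w_q:[0,\infty)\to[0,\infty)$, let
$Q(t):=\{q\in Q\,|\,w_q(t)>0\}$ and consider
\begin{equation}
\label{weighted}
\dot x\in-\sum_{q\in Q(t)}w_q(t)M_q(x),
\end{equation}
where an empty sum is $\{0\}$ and complete solutions are defined as before.
System \eqref{ss} is the case where $w_q$ equals $1$ on $T_q(\sigma)$ and $0$
elsewhere.

\begin{theorem}
\label{weighted theorem}
Let Assumptions \ref{data} and \ref{common} hold. Then each complete solution
$\phi$ to \eqref{weighted} converges, and its limit lies in $A_q$ for every $q$
such that $\int_0^\infty w_q(t)\,dt=\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{facts}(a), for almost all $t$, one has $\phi(t)\in C_q$ for all
$q\in Q(t)$ and
$$
\dot\phi(t)\cdot(\phi(t)-y)\leq
\sum_{q\in Q(t)}w_q(t)\bigl(W_q(y)-W_q(\phi(t))\bigr)
\qquad\text{for all }y\in\reals^n.
$$
Taking $y=a\in A$ shows that $\|\phi(t)-a\|$ is nonincreasing. Choose $z$, $V$,
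$r$, and $\tau$ as in Section~\ref{proof section}. Then \eqref{bound} holds,
and \eqref{key} becomes
$$
\frac{d}{dt}V(\phi(t))\leq-\frac13\sum_{q\in Q(t)}w_q(t)W_q(z)\leq0
$$
for almost all $t$ with $V(\phi(t))\leq r^2/2$. As before, this holds for
almost all $t\geq\tau$, and $\phi(t)\to z$. Integration shows that
$\int_\tau^\infty w_q(t)\,dt<\infty$ whenever $W_q(z)>0$. Since $w_q$ is
integrable on $[0,\tau]$, the claim follows.
\end{proof}

\begin{example}
For the agents of Example~\ref{consensus}, let $a_{ij}(t)=a_{ji}(t)\geq0$ be
locally integrable. Use one mode for each pair $q=\{i,j\}$ of distinct agents,
with $f_q(x)=\frac12\|x_i-x_j\|^2$, $C_q=\reals^n$, and $w_q=a_{ij}$. Then
\eqref{weighted} is
$$
\dot x_i=\sum_{j=1}^k a_{ij}(t)(x_j-x_i),\qquad i=1,\dots,k.
$$
By Theorem~\ref{weighted theorem}, the state of each agent converges, and
agents $i$ and $j$ have the same limit if $\int_0^\infty a_{ij}(t)\,dt=\infty$.
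The upper and lower bounds on the weights in \cite[Example 4.4]{GS} are not
needed. For this linear system the conclusion is known, as the symmetric case
of the result of \cite{HT} on cut-balanced systems.
\end{example}

\end{document}
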